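\documentclass[10pt]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ess}{\mathbf S}
\newcommand{\ess}{\mathbf s}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{A Coupon-Collector Bound for the Randomised SVD\\ with an Arbitrary Isotropic Sketch Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
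\maketitle

\begin{abstract}
The infinite-dimensional randomised SVD is well defined for any sketch with bounded covariance, but its error analysis usually requires much more, such as sub-Gaussian tails, or bounded leverage and logarithmic oversampling. We prove an error bound for every Hilbert--Schmidt operator and every isotropic sketch distribution. Let $\Lambda_k$ be the squared length of the projection of one sketch onto the first $k$ right singular vectors. For $0<\varepsilon<1$, the expected squared Hilbert--Schmidt error from $\ell$ independent samples is at most
\[
C_\varepsilon\sum_k(\sigma_k^2-\sigma_{k+1}^2)\,\E\big[\Lambda_ke^{-(1-\varepsilon)\ell/\Lambda_k}\big],
\]
where $C_\varepsilon$ depends only on $\varepsilon$. The factor $1-\varepsilon$ cannot be replaced by a constant above $1$. For every spectrum, we deduce upper and lower bounds with asymptotically matching exponents for the worst complex isotropic sketch whose components in the singular basis have modulus one. For $\sigma_k^2=k^{-\beta}$ and a prescribed law of the component moduli, all isotropic sketches converge at the optimal rate exactly when that law has a finite moment of order $2\beta$. We also prove the optimal rate for the ``low-entropy sketch'' on the discrete Schr\"odinger example of Lynch-Davies--Webb, and bound the error of independent column sampling, from a suitable density, by the Gaussian distortion-rate function.
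\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification.} Primary 65F55; Secondary 60B20, 68W20, 41A25.

\medskip
\noindent\textbf{Keywords.} Randomised numerical linear algebra, sketch functionals, leverage scores, coupon collecting.

\section{Introduction}

This paper gives an error analysis of the randomised SVD in which isotropy is the only assumption on the distribution of the independent sketch vectors. Their components may be heavy-tailed and arbitrarily dependent, and the underlying space may be infinite-dimensional. The bound is accurate enough to tell us how bad an isotropic sketch can be, and it shows that for power-law spectra even highly degenerate sketches converge at the optimal rate.

We begin with some background. The randomised SVD, Algorithm~\ref{alg:rsvd}, applies an operator $A$ to $\ell$ random vectors and projects $A$ onto the span of the results. The benchmark for its accuracy is the following theorem, proved for matrices by Halko, Martinsson and Tropp and for operators by Kressner--Persson--Uschmajew. Throughout, $A=\sum_i\sigma_iu_iv_i^*$ is a singular value decomposition with $\sigma_1\ge\sigma_2\ge\cdots$.

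\begin{algorithm}
\caption{Randomised SVD}\label{alg:rsvd}
\textbf{Input:} Hilbert--Schmidt operator $A:\mathcal H\to\mathcal K$, sketch distribution, sketch size $\ell\ge1$\\
\textbf{Output:} approximation $\hat A$ of rank at most $\ell$
\begin{algorithmic}[1]
\State Draw $\Ess=(\ess^{(1)},\dots,\ess^{(\ell)})$ with independent, identically distributed columns
\State $Q\gets\mathrm{orth}(A\Ess)$
\State $\hat A\gets QQ^*A$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\cite{HMT,KPU}]\label{thm:hmt}
In the real case, a standard Gaussian sketch with $\ell=k+p$ and $p\ge2$ gives
\[
\E\|A-\hat A\|_{HS}^2\le\Big(1+\frac k{p-1}\Big)\sum_{i>k}\sigma_i^2.
\]
\end{theorem}

The sum on the right is the least squared error attainable at rank $k$. In particular, if $\sigma_k^2=k^{-\beta}$ with $\beta>1$, a Gaussian sketch achieves the optimal order $\ell^{1-\beta}$.

Lynch-Davies--Webb~\cite{LDW} showed that Algorithm~\ref{alg:rsvd} makes sense for any \emph{sketch functional}, a notion that involves only first and second moments. Their error bounds require the sketch to be sub-Gaussian. To explore the gap they considered the isotropic ``low-entropy sketch'' $(\pm e^{in\Theta})_{n\in\mathbb Z}$, which depends on one uniform angle and one sign, and whose marginals need not have a third moment. They offered it as a reference point for the worst case. On a discrete Schr\"odinger problem its error nevertheless followed the shape of the sub-Gaussian bound, although none of their theorems applies to it. This suggests the question:
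\begin{center}
\textit{What does isotropy alone guarantee about the randomised SVD?}
\end{center}
Any answer has to accommodate the following familiar example.

\begin{proposition}[The Coupon-Collector Problem]\label{prop:coupon}
If the sketch equals $v_i/\sqrt{\pi_i}$ with probability $\pi_i>0$, then it is isotropic on the closed span of the $v_i$, and
\[
\E\|A-\hat A\|_{HS}^2=\sum_i\sigma_i^2(1-\pi_i)^\ell .
\]
\end{proposition}
\begin{proof}
The covariance is $\sum_iv_iv_i^*$. The range of $Q$ is spanned by those $u_i$ whose index has been drawn, so each index that has not been drawn contributes $\sigma_i^2$.
\end{proof}

Collecting all of $k$ equally likely coupons takes about $k\log k$ draws. For this reason, an analysis that needs the sketch to be injective on the leading $k$ singular directions must either exclude such distributions or oversample by a logarithm. The Hilbert--Schmidt error is more forgiving, since a missed coupon costs only its own $\sigma_i^2$. Our main result, Theorem~\ref{thm:main}, says that the same accounting is valid for every isotropic sketch, even though a general sample mixes all the singular directions. With $\Lambda_k=\sum_{i\le k}|\ess(v_i)|^2$ and $0<\varepsilon<1$,
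\begin{equation}\label{eq:intro}
\E\|A-\hat A\|_{HS}^2\le C_\varepsilon\sum_k(\sigma_k^2-\sigma_{k+1}^2)\,\E\big[\Lambda_ke^{-(1-\varepsilon)\ell/\Lambda_k}\big].
\end{equation}
For the sketch of Proposition~\ref{prop:coupon}, the sum on the right is exactly $\sum_i\sigma_i^2e^{-(1-\varepsilon)\ell\pi_i}$.

One consequence is that if $\Lambda_k/k$ and $\sigma_k/\sigma_{2k}$ are uniformly bounded, then the expected squared error is within a constant factor of the best possible at rank $\ell$ (Corollary~\ref{cor:doubling}). We also determine the worst case among complex isotropic sketches with $|\ess(v_i)|=1$, in the sense of the two-sided bound in Theorem~\ref{thm:unimodular}. For $\sigma_k^2=k^{-\beta}$ and identically distributed $|\ess(v_i)|$, we show that $2\beta$ moments are exactly what is needed to guarantee the optimal rate (Theorem~\ref{thm:moments}).

Earlier work takes one of three routes.
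\begin{itemize}
\item The first assumes enough about the sketch to obtain injectivity. Examples are the sub-Gaussian results of~\cite{SM,LDW} and the subspace injections of Cama\~no--Epperly--Meyer--Tropp~\cite{CEMT}. Saibaba--Mi\k{e}dlar~\cite{SM} also treat weaker moment conditions in finite dimensions, again through injectivity.
\item The second, which is closest to ours, assumes or arranges an almost sure bound on leverage and applies matrix concentration. This is the approach of Rudi--Canas--Rosasco~\cite{RCR}, Bach~\cite{Bach} and Krieg--Ullrich~\cite{KU}, surveyed in~\cite{SU,KUsurvey}. It requires logarithmic oversampling.
\item The third gives up independent samples, as in volume sampling~\cite{GS} and randomly pivoted Cholesky~\cite{CETW}.
\end{itemize}
For independent point samples of Sobolev functions, Krieg--Sonnleitner~\cite{KS} removed the logarithm in a range of norms by using the geometry of the domain. No such geometry is available for a general sketch, and we know of no earlier bound of the form~\eqref{eq:intro}.

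Section 2 sets up the notation and the deterministic lemmas. Section 3 proves~\eqref{eq:intro} and the lower bounds. Section 4 treats the low-entropy sketch and column sampling, and Section 5 concludes. All Hilbert spaces are separable, over $\F=\mathbb R$ or $\mathbb C$. We write $x^*y$ for the inner product and $\preceq$ for the positive semi-definite order.

\section{Sketch Functionals and Their Leverage}

The usual structural bound for the randomised SVD assumes that $V_k^*\Ess$ has full row rank, where $V_k=(v_1,\dots,v_k)$. We replace it by a count of the directions that the sketch has missed, made separately at each error threshold.

\subsection{Concepts from Matrix Analysis}

These are the external results on which the main proof relies. The last is Tropp's consequence of Lieb's concavity theorem, applied once for each summand.

\begin{theorem}\label{thm:tools}
The following hold for Hermitian matrices of a common size.
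\begin{enumerate}
\item \textup{\cite{Bhatia}} If $X\preceq Y$ then $\tr e^X\le\tr e^Y$. If also $X$ is positive definite then $\log X\preceq\log Y$.
\item \textup{(Golden--Thompson~\cite{Bhatia})} $\tr e^{X+Y}\le\tr(e^Xe^Y)$.
\item \textup{(Operator Jensen~\cite{HP})} If finitely many $M_m\succeq0$ sum to $I$ and $c_m>0$, then $\sum_m(\log c_m)M_m\preceq\log\big(\sum_mc_mM_m\big)$.
\item \textup{\cite[Corollary 3.3]{Tropp12}} If $H$ is fixed and $X_1,\dots,X_\ell$ are bounded and independent, then
$\E\tr\exp\big(H+\sum_jX_j\big)\le\tr\exp\big(H+\sum_j\log\E e^{X_j}\big)$.
\end{enumerate}
\end{theorem}

\subsection{Sketch Functionals}

\begin{definition}[Sketch Functional~\cite{LDW}]
A sketch functional on $\mathcal H$ is a bounded linear map $\ess:\mathcal H\to L^2(\Prob)$. It is isotropic if $\E|\ess(x)|^2=\|x\|^2$ for all $x$. For a Hilbert--Schmidt operator $A:\mathcal H\to\mathcal K$, the product $A\ess$ is the random element of $\mathcal K$ that satisfies $(A\ess)^*z=\ess(A^*z)$ almost surely for each $z\in\mathcal K$.
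\end{definition}

Explicitly, $A\ess=\sum_n\overline{\ess(e_n)}Ae_n$ for any orthonormal basis $(e_n)$, with convergence in mean square. We do not require sketches to be centred. Multiplying by an independent sign centres a sketch and leaves $\hat A$ unchanged.

The singular vectors of $A$ are rarely known, so it is useful to allow any basis in which $A$ is dominated by a diagonal operator.

\begin{definition}[Envelope and Leverage]\label{def:leverage}
An envelope of $A$ is an orthonormal family $(p_i)$ together with a summable sequence $t_1\ge t_2\ge\dots\ge0$ such that
\[
A^*A\preceq T=\sum_it_ip_ip_i^*.
\]
Finite sequences are padded with zeros. The components of an isotropic sketch $\ess$ are $\omega_i=\overline{\ess(p_i)}$, and they satisfy $\E[\omega_i\overline{\omega_j}]=\delta_{ij}$. Its leverages are
\[
\Lambda_k=\sum_{i\le k}|\omega_i|^2,\qquad
\Lambda(\lambda)=\sum_{t_i>\lambda}|\omega_i|^2,\qquad
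\bar\Lambda(\lambda)=\frac1\lambda\int_0^\lambda\Lambda(u)\,\mathrm du=\sum_i|\omega_i|^2\min\Big(1,\frac{t_i}\lambda\Big).
\]
\end{definition}

The SVD provides the envelope $p_i=v_i$, $t_i=\sigma_i^2$. Isotropy gives $\E\Lambda_k=k$, and $\bar\Lambda(\lambda)$ is within a factor of two of the usual ridge leverage. Since $\Lambda(\lambda)=\Lambda_k$ for $t_{k+1}\le\lambda<t_k$, any $f\ge0$ with $f(0)=0$ satisfies
\begin{equation}\label{eq:layer}
\sum_k(t_k-t_{k+1})f(\Lambda_k)=\int_0^\infty f(\Lambda(\lambda))\,\mathrm d\lambda .
\end{equation}

We need two structural lemmas, one for upper bounds and one for lower bounds.

\begin{lemma}\label{lem:upper}
Let $A=T^{1/2}$ with $T$ positive definite on $\F^n$, and let the sketch vectors be $\omega^{(1)},\dots,\omega^{(\ell)}\in\F^n$. Let $N(\tau)$ be the number of squared singular values of $A-\hat A$ that exceed $\tau>0$. Then
\[
\|A-\hat A\|_{HS}^2=\int_0^\infty N(\tau)\,\mathrm d\tau .
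\]
Moreover, there is a subspace $\mathcal E_\tau$ of dimension $N(\tau)$ such that every $x\in\mathcal E_\tau$ is orthogonal to all the $\omega^{(j)}$ and satisfies $\tau x^*T^{-1}x\le\|x\|^2$.
\end{lemma}
\begin{proof}
For the identity, write each squared singular value $s$ as $\int_0^\infty\one_{s>\tau}\,\mathrm d\tau$. Next, the eigenvectors of $(I-QQ^*)T(I-QQ^*)$ with eigenvalue above $\tau$ span a space of dimension $N(\tau)$. Its elements $z$ are orthogonal to every $T^{1/2}\omega^{(j)}$ and satisfy $z^*Tz\ge\tau\|z\|^2$. Put $x=T^{1/2}z$.
\end{proof}

\begin{lemma}\label{lem:lower}
For every Hilbert--Schmidt $A$ and every sketch,
\[
\|A-\hat A\|_{HS}^2\ge\sum_k(\sigma_k^2-\sigma_{k+1}^2)\big(k-\rank V_k^*\Ess\big).
\]
\end{lemma}
\begin{proof}
Let $U_k=(u_1,\dots,u_k)$. Summation by parts turns the left-hand side into $\sum_k(\sigma_k^2-\sigma_{k+1}^2)\|(I-QQ^*)U_k\|_{HS}^2$. Since $U_k^*A\Ess=\mathrm{diag}(\sigma_1,\dots,\sigma_k)V_k^*\Ess$, the range of $U_k$ contains a subspace of dimension $k-\rank V_k^*\Ess$ orthogonal to the range of $Q$.
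\end{proof}

\subsection{Reduction to Finite Dimensions}

\begin{lemma}\label{lem:reduction}
Fix an envelope of $A\ne0$ and an isotropic sketch. For each $n$ with $t_n>0$, let $\mathrm{err}_n$ be the squared Hilbert--Schmidt error of Algorithm~\ref{alg:rsvd} applied to $\mathrm{diag}(t_1,\dots,t_n)^{1/2}$, using $\ell$ independent copies of $(\omega_1,\dots,\omega_n)$. Then $\E\|A-\hat A\|_{HS}^2\le\sup_n\E\,\mathrm{err}_n$.
\end{lemma}
\begin{proof}
Since $\|Ax\|\le\|T^{1/2}x\|$ for all $x$, we can write $A=BT^{1/2}$ with $\|B\|\le1$. Let $y_j=T^{1/2}\ess^{(j)}$, and let $\Pi$ project onto their span. Then $A\ess^{(j)}=By_j$, so $(I-QQ^*)B\Pi=0$ and
\[
\|A-\hat A\|_{HS}=\|(I-QQ^*)B(I-\Pi)T^{1/2}\|_{HS}\le\|(I-\Pi)T^{1/2}\|_{HS}.
\]
If $T$ has finite rank we are done. Otherwise, let $P^{(n)}$ project onto $p_1,\dots,p_n$, and let $\Pi_n$ project onto the span of the $P^{(n)}y_j$. Fix an outcome, and choose a basis of the range of $\Pi$ from among the $y_j$. Its image under $P^{(n)}$ spans the range of $\Pi_n$ and converges to that basis, so $\Pi_n\to\Pi$ in norm. Hence
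\[
\mathrm{err}_n=\|(I-\Pi_n)P^{(n)}T^{1/2}\|_{HS}^2\longrightarrow\|(I-\Pi)T^{1/2}\|_{HS}^2,
\]
and Fatou's lemma completes the proof.
\end{proof}

\section{Arbitrary Isotropic Sketches}

We give the upper bounds first, followed by examples that show how sharp they are. The random matrix estimate behind the upper bounds, Theorem~\ref{thm:count}, is proved in Section~\ref{sec:rmt}.

\subsection{Low-Rank Operator Approximation Results}

\begin{theorem}\label{thm:main}
Let $A$ be a Hilbert--Schmidt operator with envelope $(p_i),(t_i)$, and let $\ess$ be any isotropic sketch functional. Let $\hat A$ be the output of Algorithm~\ref{alg:rsvd} with $\ell$ independent copies of $\ess$. For $0<\varepsilon<1$ and $C_\varepsilon=3\cdot10^4\varepsilon^{-5}$,
\begin{equation}\label{eq:main}
\E\|A-\hat A\|_{HS}^2\le C_\varepsilon\sum_k(t_k-t_{k+1})\,\E\Big[\Lambda_k\exp\Big(-\frac{(1-\varepsilon)\ell}{\Lambda_k}\Big)\Big],
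\end{equation}
where the quantity in square brackets is zero if $\Lambda_k=0$.
\end{theorem}

\begin{proof}
Let $f(u)=ue^{-(1-\varepsilon)\ell/u}$ and $f(0)=0$. This function is increasing and convex. By~\eqref{eq:layer}, the right-hand side of~\eqref{eq:main} is $C_\varepsilon\E J$, where
\[
J=\int_0^\infty f(\Lambda(\lambda))\,\mathrm d\lambda .
\]
Discarding components can only decrease $J$. By Lemma~\ref{lem:reduction}, we may therefore assume that $A=T^{1/2}$ with $T=\mathrm{diag}(t_1,\dots,t_n)$ positive definite.

\underline{Step 1: Counting singular values.}
Put $\delta=\varepsilon/16$ and $\gamma=1-\varepsilon/2$. Define the \emph{level} of a vector $\omega$ at threshold $\tau$ by
\begin{equation}\label{eq:level}
\nu=\nu(\omega,\tau)=\max\big\{m\in\mathbb N:\ m\ge1,\ m\,\bar\Lambda(\delta\tau/m^3)\le\ell\big\},
\end{equation}
with $\nu=0$ if the set is empty or $\omega=0$. The level is finite, because $\bar\Lambda$ is positive and non-increasing when $\omega\neq0$. Theorem~\ref{thm:count} states that $\E N(\tau)\le\E F(\omega,\tau)$, where
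\begin{equation}\label{eq:F}
F(\omega,\tau)=4.2\,e^{-\gamma\nu}\sum_i|\omega_i|^2e^{-\tau/(2t_i)}+\one_{\nu\ge1}\,\frac\ell\nu\,e^{-\nu}.
\end{equation}
By Lemma~\ref{lem:upper} and Tonelli's theorem, it suffices to prove $\int_0^\infty F\,\mathrm d\tau\le C_\varepsilon J$ for each fixed $\omega\ne0$.

\underline{Step 2: Integrating over one level.}
Fix $m\ge1$ such that $\mathcal T_m=\{\tau:\nu=m-1\}$ is non-empty. Every $\tau\in\mathcal T_m$ has $\bar\Lambda(\delta\tau/m^3)>\ell/m$. Since $\bar\Lambda$ is continuous and tends to zero at infinity, the number $\mu=\sup\{\lambda:\bar\Lambda(\lambda)>\ell/m\}$ satisfies
\[
0<\mu<\infty,\qquad \bar\Lambda(\mu)=\ell/m,\qquad\mathcal T_m\subseteq(0,m^3\mu/\delta].
\]
As $m^3/\delta\ge2$, we obtain
\[
\int_{\mathcal T_m}\sum_i|\omega_i|^2e^{-\tau/(2t_i)}\,\mathrm d\tau
\le\sum_i|\omega_i|^2\min\Big(\frac{m^3\mu}\delta,2t_i\Big)
\le\frac{m^3}\delta\,\mu\bar\Lambda(\mu).
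\]
On $\mathcal T_m$ the second term of~\eqref{eq:F} is at most $2(\ell/m)e^{-\gamma(m-1)}$. Therefore
\[
\int_{\mathcal T_m}F\,\mathrm d\tau\le6.2\,e^{-\gamma(m-1)}\,\frac{m^3}\delta\,\mu\bar\Lambda(\mu).
\]

\underline{Step 3: Summing the levels.}
Recall that $\bar\Lambda(\mu)$ is the mean of $\Lambda$ over $(0,\mu)$. Jensen's inequality gives
\[
J\ge\mu f(\bar\Lambda(\mu))=\mu\bar\Lambda(\mu)\,e^{-(1-\varepsilon)m}.
\]
Combining this with Step 2,
\[
\int_0^\infty F\,\mathrm d\tau\le\frac{6.2\,e}\delta\,J\sum_{m\ge1}m^3e^{-\varepsilon m/2}
=\frac{6.2\,e}\delta\cdot\frac{4+2\cosh(\varepsilon/2)}{16\sinh^4(\varepsilon/4)}\,J
\le\frac{270}\varepsilon\cdot\frac{101}{\varepsilon^4}\,J\le C_\varepsilon J.\qedhere
\]
\end{proof}

\begin{remark}
We have not tried to optimise $C_\varepsilon$, but the exponent is sharp. In Proposition~\ref{prop:coupon}, take $k$ unit singular values and $\pi_i=1/k$. The expected error is $k(1-1/k)^\ell$, and $\Lambda_k=k$. For any $c>1$ we have $1-1/k>e^{-c/k}$ when $k$ is large. Letting $\ell\to\infty$ shows that~\eqref{eq:main} fails with $c$ in place of $1-\varepsilon$, whatever the prefactor.
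\end{remark}

\begin{corollary}\label{cor:doubling}
In Theorem~\ref{thm:main}, suppose that $\Lambda_k\le Mk$ almost surely and $t_k\le Lt_{2k}$ for all $k$. Then there is a constant $C(L,M)$ such that
\[
\E\|A-\hat A\|_{HS}^2\le C(L,M)\sum_{k>\ell}t_k\qquad\text{for all }\ell\ge1.
\]
\end{corollary}
\begin{proof}
Take $\varepsilon=1/2$, so that the $k$th expectation in~\eqref{eq:main} is at most $ke^{-\ell/(2Mk)}$. The terms with $k\ge\ell$ sum to at most $\ell t_\ell+\sum_{k>\ell}t_k$. For $j\ge0$, the terms with $2^{-j-1}\ell\le k<2^{-j}\ell$ sum to at most $\ell t_\ell L^{j+1}\exp(-2^{j-1}/M)$, which is summable in $j$. Finally, $\ell t_\ell\le L\ell t_{2\ell}\le L\sum_{k>\ell}t_k$.
\end{proof}

The nearest earlier results are those of~\cite{RCR,Bach,KU}; see also~\cite[Theorem 5]{SU}. Their method requires $\ell$ to exceed the essential supremum of $\bar\Lambda(\lambda)$ by a logarithmic factor, and concludes that the squared spectral error is $O(\lambda)$. For $t_k=k^{-\beta}$ and bounded components, this leads to a squared Hilbert--Schmidt error of order $(\ell/\log\ell)^{1-\beta}$. The logarithm is necessary in general for the spectral norm~\cite{KUsurvey}, so it cannot be removed by passing through that norm. Corollary~\ref{cor:doubling} gives $\ell^{1-\beta}$. Theorem~\ref{thm:main} also replaces the essential supremum by an expectation, and its right-hand side is always finite and tends to zero as $\ell\to\infty$.

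\begin{remark}\label{rem:extensions}
Three extensions follow directly.
\begin{enumerate}
\item \emph{Tail bounds.} Extra samples never increase the error. Applying Markov's inequality to $m$ independent batches, the squared error from $m\ell$ samples exceeds $e$ times the right-hand side of~\eqref{eq:main} with probability at most $e^{-m}$.
\item \emph{Nystr\"om approximation.} If $G\succeq0$ is trace class, its Nystr\"om error in the nuclear norm equals $\|A-\hat A\|_{HS}^2$ for $A=G^{1/2}$; see~\cite{LDW}. All our upper and lower bounds therefore apply to it.
\item \emph{Bounded covariance.} Suppose the sketch is $C^{1/2}\ess$, with $\ess$ isotropic and $C\succeq0$ bounded. For $\kappa>0$ we have $I\preceq C/\kappa+(I-C/\kappa)_+$, so
\[
\|A-\hat A\|_{HS}^2\le\kappa^{-1}\|(I-QQ^*)AC^{1/2}\|_{HS}^2+\|A(I-C/\kappa)_+^{1/2}\|_{HS}^2 .
\]
Theorem~\ref{thm:main}, applied to $AC^{1/2}$, bounds the expectation of the first term.
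\end{enumerate}
\end{remark}

\subsection{The Worst Isotropic Sketches}

In this subsection the envelope is the SVD, so $t_k=\sigma_k^2$ and $p_k=v_k$. We specify a sketch by its components. It can be completed to an isotropic sketch on $\mathcal H$ by an independent Gaussian sketch on the kernel of $A$. Define
\[
\Phi(x)=\sum_k(t_k-t_{k+1})\,k\,e^{-x/k}.
\]
Since $ue^{-x/u}$ increases with $u$, the sequence $t_k=k^{-\beta}$ with $\beta>1$ has
\begin{equation}\label{eq:power}
\Phi(x)\le\int_0^\infty\beta u^{-\beta}e^{-x/u}\,\mathrm du=\beta\,\Gamma(\beta-1)\,x^{1-\beta}.
\end{equation}

The lower bounds rest on the coupon collector hidden in Walsh matrices, a device familiar from~\cite{Tropp11}. We use it at all scales at once. Let $w_0,w_1,\dots$ be the Walsh functions on $[0,1)$ in Paley order. They are orthonormal and $\pm1$-valued, and the first $2^j$ are constant on dyadic intervals of length $2^{-j}$. For an integer $q\ge1$, put
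\[
w^{(q)}_{a+qb}(u)=\exp\big(2\pi\mathrm i\,a\lfloor qu\rfloor/q\big)\,w_b\big(qu-\lfloor qu\rfloor\big),\qquad0\le a<q,\quad b\ge0.
\]
These functions are orthonormal with modulus one, and $w^{(1)}=w$. For $n=q2^j$, the first $n$ of them are constant on each of the $n$ \emph{cells} $[(c-1)/n,c/n)$.

Suppose each sample is either zero or a scalar multiple of $(w^{(q)}_{i-1}(X))_{i\ge1}$ for a random point $X$. Then the rank of $V_n^*\Ess$ is at most the number of cells visited. Each further row raises the rank by at most one, so
\begin{equation}\label{eq:cells}
\E\big[k-\rank V_k^*\Ess\big]\ge\sum_{\text{cells }I}\big(1-\Prob(X\in I)\big)^\ell\qquad\text{for }k\ge n=q2^j .
\end{equation}

The Rademacher and low-entropy sketches both have components of modulus one. The next theorem describes the worst sketch with this property in the singular basis.

\begin{theorem}\label{thm:unimodular}
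Let $\F=\mathbb C$ and let $A$ be Hilbert--Schmidt. Let $W(\ell)$ be the supremum of $\E\|A-\hat A\|_{HS}^2$ over isotropic sketches with $|\ess(v_i)|=1$ almost surely for all $i$. For all $\ell\ge1$ and $0<\varepsilon<1$,
\[
\frac\varepsilon8\sum_k(t_k-t_{k+1})\,k\Big(1-\frac{1+\varepsilon}k\Big)_+^\ell\ \le\ W(\ell)\ \le\ C_\varepsilon\sum_k(t_k-t_{k+1})\,k\,e^{-(1-\varepsilon)\ell/k}.
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:main} with $\Lambda_k=k$.

For the lower bound, let $M=\lceil1/\varepsilon\rceil$ and consider the sketches $\omega_i=w^{(q)}_{i-1}(X)$ for $q=1,\dots,2M$, with $X$ uniform. For every $k$ there are $q\le2M$ and $j\ge0$ such that $n=q2^j$ lies in $[k/(1+\varepsilon),k]$. Indeed, if $k\le2M$ we take $q=k$ and $j=0$. Otherwise we choose $j$ with $M\le k2^{-j}<2M$ and take $q=\lfloor k2^{-j}\rfloor$. For this $q$, the right-hand side of~\eqref{eq:cells} is
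\[
n\Big(1-\frac1n\Big)^\ell\ge\frac k2\Big(1-\frac{1+\varepsilon}k\Big)_+^\ell .
\]
Now sum the expectation of Lemma~\ref{lem:lower} over the $2M\le4/\varepsilon$ sketches, and bound each expected error by $W(\ell)$.
\end{proof}

For $\sigma_k^2=k^{-\beta}$, equation~\eqref{eq:power} shows that $W(\ell)$ has the optimal order $\ell^{1-\beta}$. Dependence between the components then costs at most a constant factor. For $\sigma_k^2=e^{-\alpha k}$, both sums are dominated by $k$ of order $\sqrt{\ell/\alpha}$. Letting $\ell\to\infty$ and then $\varepsilon\to0$ gives
\[
\log W(\ell)=-(2+o(1))\sqrt{\alpha\ell}.
\]
Here dependence can be very costly, since Theorem~\ref{thm:hmt} gives $O(\ell e^{-\alpha\ell})$ for a Gaussian sketch.

We next allow the components to be unbounded.

\begin{theorem}\label{thm:moments}
Let $\sigma_k^2=k^{-\beta}$ with $\beta>1$, and let $\xi\ge0$ be a random variable with $\E\xi^2=1$. Every isotropic sketch for which each $|\ess(v_i)|$ has the law of $\xi$ satisfies
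\[
\E\|A-\hat A\|_{HS}^2\le C_{1/2}\,2^{\beta-1}\beta\,\Gamma(\beta-1)\;\E[\xi^{2\beta}]\;\ell^{1-\beta}\qquad\text{for all }\ell\ge1 .
\]
There is also such a sketch, with real components, for which
\[
\liminf_{\ell\to\infty}\ \ell^{\beta-1}\,\E\|A-\hat A\|_{HS}^2\ge4^{-\beta}\,\E[\xi^{2\beta}].
\]
Hence all of these sketches converge at the optimal rate if and only if $\E\xi^{2\beta}<\infty$.
\end{theorem}
\begin{proof}
Write $Z=\xi^2$.

\underline{Upper bound.}
Let $f(u)=ue^{-\ell/(2u)}$. Convexity gives
\[
\E f(\Lambda_k)\le\frac1k\sum_{i\le k}\E f(k|\omega_i|^2)=\E f(kZ).
\]
Theorem~\ref{thm:main} therefore bounds the expected error by $C_{1/2}\E[\one_{Z>0}\,Z\,\Phi(\ell/(2Z))]$, and we apply~\eqref{eq:power}.

\underline{Lower bound.}
Let $z:(0,1)\to(0,\infty)$ be the quantile function of the probability measure $x\,\Prob(Z\in\mathrm dx)$. Thus
\begin{equation}\label{eq:bias}
\int_0^1\varphi(z(u))\,\mathrm du=\E[\one_{Z>0}\,Z\varphi(Z)]\qquad\text{for measurable }\varphi\ge0 .
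\end{equation}
In particular, $1/z$ has integral $\Prob(Z>0)$. Draw $X$ from the sub-probability density $1/z$ and set $\omega_i=\sqrt{z(X)}\,w_{i-1}(X)$. With the remaining probability set $\omega=0$. This sketch is isotropic because the Walsh functions are orthonormal, and~\eqref{eq:bias} shows that each $|\omega_i|^2$ has the law of $Z$.

For $n=2^j$, let $\pi_n(u)$ be the integral of $1/z$ over the cell of length $1/n$ that contains $u$. Group the terms $n\le k<2n$ in Lemma~\ref{lem:lower}, and use~\eqref{eq:cells} together with $t_n-t_{2n}\ge n^{-\beta}/2$. This gives
\[
\E\|A-\hat A\|_{HS}^2\ge\frac12\int_0^1\sum_{n=1,2,4,\dots}n^{1-\beta}\big(1-\pi_n(u)\big)^\ell\,\mathrm du .
\]
Almost every $u$ is a point of continuity of the monotone function $z$. For such a $u$ and large $\ell$, keep only the term with $2\ell/z(u)\le n<4\ell/z(u)$. As $\ell\to\infty$ we have $n\pi_n(u)\to1/z(u)$, so
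\[
(1-\pi_n(u))^\ell\ge1-\ell\pi_n(u)\ge\tfrac12-o(1).
\]
By Fatou's lemma, the lower limit in the theorem is at least $4^{-\beta}\int_0^1z(u)^{\beta-1}\,\mathrm du$, which equals $4^{-\beta}\E Z^\beta$ by~\eqref{eq:bias}.
\end{proof}

\subsection{Isotropic Random Matrix Theory}\label{sec:rmt}

It remains to bound $\E N(\tau)$. We use the following form of the matrix Chernoff estimate~\cite{Tropp12}, keeping the trace instead of bounding it by an extreme eigenvalue.

\begin{lemma}\label{lem:chernoff}
Let $g^{(1)},\dots,g^{(\ell)}$ be independent copies of a random vector $g\in\F^n$ with $\|g\|\le1$. For fixed Hermitian $H$ and $\theta\in\mathbb R$,
\[
\E\tr\exp\Big(H+\theta\sum_jg^{(j)}g^{(j)*}\Big)\le\tr\exp\big(H+(e^\theta-1)\,\ell\,\E[gg^*]\big).
\]
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^{\theta x}\le1+(e^\theta-1)x$. Monotonicity of the logarithm and $\log(1+x)\le x$ then give $\log\E e^{\theta gg^*}\preceq(e^\theta-1)\E[gg^*]$. Apply parts 4 and 1 of Theorem~\ref{thm:tools}.
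\end{proof}

The plan is to split every sample into a head and a remainder. A vector orthogonal to the samples has inner products of equal size with the two parts. We show that few directions have large inner products with the remainders, and that few have small inner products with the heads. Splitting in this way is standard~\cite{HMT,KU}, as are counting eigenvalues by a trace exponential and subtracting the identity to remove the dimension~\cite[Chapter 7]{Tropp15}. What differs here is that each sample has its own splitting point and its own weight, both chosen through its level. This lets samples with very different leverages each contribute their own exponent.

\begin{theorem}\label{thm:count}
Let $T=\mathrm{diag}(t_1,\dots,t_n)$ be positive definite, and let $\omega\in\F^n$ satisfy $\E[\omega\omega^*]=I$. Define $N(\tau)$ as in Lemma~\ref{lem:upper} from $\ell$ independent copies of $\omega$. Let $0<\varepsilon<1$, $\delta=\varepsilon/16$ and $\gamma=1-\varepsilon/2$, and let $\nu$ be the level~\eqref{eq:level}. Then for every $\tau>0$,
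\[
\E N(\tau)\le4.2\,\E\Big[e^{-\gamma\nu}\sum_i|\omega_i|^2e^{-\tau/(2t_i)}\Big]+\E\Big[\one_{\nu\ge1}\,\frac\ell\nu\,e^{-\nu}\Big].
\]
\end{theorem}

\begin{proof}
For $m\ge1$, let $\lambda_m=\delta\tau/m^3$ and let $P_m$ project onto the coordinates with $t_i>\lambda_m$. If $\nu=m\ge1$, put $h=P_m\omega$ and $r=\omega-h$. If $\nu=0$, put $h=r=0$. By the definition of the level,
\begin{equation}\label{eq:size}
\|h\|^2+\frac{r^*Tr}{\lambda_m}=\bar\Lambda(\lambda_m)\le\frac\ell m\qquad\text{when }\nu=m\ge1 .
\end{equation}
Isotropy gives $\E[\one_{\nu=m}\,\omega\omega^*]\preceq I$, and therefore
\begin{equation}\label{eq:mean}
\E[\one_{\nu=m}\,rr^*]\preceq I-P_m\preceq\lambda_mT^{-1}.
\end{equation}
A superscript $(j)$ refers to the $j$th sample.

\underline{Step 1: The remainders.}
For $m\ge1$, define
\[
g_m=\one_{\nu=m}\sqrt{\frac m{\ell\lambda_m}}\;T^{1/2}r,\qquad Y_m=\sum_jg_m^{(j)}g_m^{(j)*}.
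\]
By~\eqref{eq:size} we have $\|g_m\|\le\one_{\nu=m}$, so $\tr\E Y_m\le\ell\,\Prob(\nu=m)$. By~\eqref{eq:mean} we have $\E Y_m\preceq mI$. Apply Lemma~\ref{lem:chernoff} with $H=0$ and $\theta=1$, and then use convexity of the exponential on $[0,m]$:
\[
\E\tr\big(e^{Y_m}-I\big)\le\tr\big(e^{(e-1)\E Y_m}-I\big)\le\big(e^{(e-1)m}-1\big)\frac\ell m\,\Prob(\nu=m).
\]
Let $n_m$ be the number of eigenvalues of $Y_m$ above $3m$. As $Y_m\succeq0$, we have $(e^{3m}-1)n_m\le\tr(e^{Y_m}-I)$. Since $e-1<2$, it follows that
\begin{equation}\label{eq:noise}
\E\sum_{m\ge1}n_m\le\sum_{m\ge1}e^{-m}\,\frac\ell m\,\Prob(\nu=m)=\E\Big[\one_{\nu\ge1}\,\frac\ell\nu\,e^{-\nu}\Big].
\end{equation}

\underline{Step 2: From remainders to heads.}
Take $\mathcal E_\tau$ from Lemma~\ref{lem:upper}. Let $\mathcal E'$ consist of those $x\in\mathcal E_\tau$ for which $T^{-1/2}x$ is orthogonal to all the eigenvectors counted by the $n_m$. Then
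\begin{equation}\label{eq:dim}
N(\tau)\le\dim\mathcal E'+\sum_{m\ge1}n_m .
\end{equation}
Put $a=\sqrt{\nu/\ell}\;h$, so that $\|a\|\le1$ by~\eqref{eq:size}. Every $x\in\mathcal E'$ satisfies $h^{(j)*}x=-r^{(j)*}x$ for all $j$. Hence
\[
\sum_j|a^{(j)*}x|^2=\sum_{m\ge1}\lambda_m\,x^*T^{-1/2}Y_mT^{-1/2}x\le\Big(\sum_{m\ge1}3m\lambda_m\Big)x^*T^{-1}x\le5\delta\|x\|^2,
\]
where we used $\sum_m3/m^2<5$ and $\tau x^*T^{-1}x\le\|x\|^2$. Now set $\eta=\varepsilon/4$ and
\[
G=\tau T^{-1}+\log(1/\eta)\sum_ja^{(j)}a^{(j)*}.
\]
On $\mathcal E'$ we have $x^*Gx\le b\|x\|^2$ with $b=1+5\delta\log(1/\eta)\le1+\frac5{16}\log4$. By the min-max principle, at least $\dim\mathcal E'$ eigenvalues of $G$ are at most $b$. Since $e^b<4.2$,
\begin{equation}\label{eq:heat}
\dim\mathcal E'\le4.2\,\tr e^{-G}.
\end{equation}

\underline{Step 3: The heads.}
Lemma~\ref{lem:chernoff} with $H=-\tau T^{-1}$ and $\theta=\log\eta$ gives
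\[
\E\tr e^{-G}\le\tr\exp\big(-\tau T^{-1}-(1-\eta)\E[\nu hh^*]\big).
\]
When $\nu\ge1$ we have $h=\omega-r$, so Young's inequality yields $hh^*\succeq(1-\eta)\omega\omega^*-\eta^{-1}rr^*$. By~\eqref{eq:mean},
\[
\eta^{-1}\E[\nu rr^*]\preceq\eta^{-1}\sum_{m\ge1}m\lambda_mT^{-1}=\frac{\pi^2}{24}\,\tau T^{-1}\preceq\frac\tau2\,T^{-1}.
\]
This bound and~\eqref{eq:size} also show that $\E[\nu\omega\omega^*]$ is finite. As $(1-\eta)^2\ge\gamma$, we conclude that
\[
\E\tr e^{-G}\le\tr\exp\Big(-\frac\tau2\,T^{-1}-\gamma\,\E[\nu\omega\omega^*]\Big).
\]

\underline{Step 4: Moving the level inside the exponential.}
Fix an integer $m_0$ and let $\nu'=\min(\nu,m_0)$. By isotropy, the matrices $\E[\one_{\nu'=m}\,\omega\omega^*]$ for $0\le m\le m_0$ sum to $I$. The operator Jensen inequality with $c_m=e^{-\gamma m}$ gives
\[
-\gamma\,\E[\nu\omega\omega^*]\preceq-\gamma\,\E[\nu'\omega\omega^*]\preceq\log\E\big[e^{-\gamma\nu'}\omega\omega^*\big].
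\]
By the Golden--Thompson inequality,
\[
\E\tr e^{-G}\le\tr\Big(e^{-\tau T^{-1}/2}\,\E\big[e^{-\gamma\nu'}\omega\omega^*\big]\Big)=\E\Big[e^{-\gamma\nu'}\sum_i|\omega_i|^2e^{-\tau/(2t_i)}\Big].
\]
Let $m_0\to\infty$ by dominated convergence, and combine the result with~\eqref{eq:noise}, \eqref{eq:dim} and~\eqref{eq:heat}.
\end{proof}

\section{Applications}

\subsection{The Discrete Schr\"odinger Operator}

We return to the experiment in~\cite[Section 4.2]{LDW}. The target is $A=(-\Delta+V)^{-1}$ on $\ell^2(\mathbb Z)$, where $\Delta$ is the discrete Laplacian and $V(n)=n^2$. The low-entropy sketch is $\ess(x)=\zeta\sum_nx_ne^{\mathrm in\Theta}$, where $\Theta$ is uniform on $[0,2\pi)$ and $\zeta$ is an independent sign.

\begin{proposition}
For this operator and sketch, there are constants $0<c<C$ such that
\[
c\,\ell^{-3}\le\E\|A-\hat A\|_{HS}^2\le C\,\ell^{-3}\qquad\text{for all }\ell\ge1 .
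\]
The lower bound holds for every approximation of rank at most $\ell$.
\end{proposition}
\begin{proof}
We have $A=B(I+V)^{-1}$, where $B=I+A(I+\Delta)$ is bounded. Order the canonical basis as $e_0,e_1,e_{-1},e_2,\dots$. Since $1+\lfloor k/2\rfloor^2\ge k^2/5$, this basis and the sequence $t_k=25\|B\|^2k^{-4}$ form an envelope of $A$. The components of $\ess$ in this basis have modulus one, so $\Lambda_k=k$. Theorem~\ref{thm:main} and~\eqref{eq:power} give the upper bound.

For the lower bound, $-\Delta\preceq4I$ and the min-max principle give $\sigma_k\ge(4+k^2/4)^{-1}$. Hence $\sum_{k>\ell}\sigma_k^2\ge c\,\ell^{-3}$.
\end{proof}

The upper bound uses nothing about the frequencies $n$ beyond orthonormality and unit modulus. Corollary~\ref{cor:doubling} applies equally to the low-entropy sketch on $\mathbb Z^d$ and any diagonal operator with $\sigma_k/\sigma_{2k}$ bounded, however its entries are arranged, with a constant that does not otherwise depend on $d$.

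\subsection{Independent Column Sampling}

Let $(\mathcal X,\mu)$ be a $\sigma$-finite measure space with $L^2(\mu)$ separable, and let $a:\mathcal X\to\mathcal K$ be square integrable. Then $Ag=\int a(x)g(x)\,\mathrm d\mu(x)$ is a Hilbert--Schmidt operator with columns $a(x)$. If $X$ has density $\rho$, the sketch $\ess(g)=g(X)/\sqrt{\rho(X)}$ is isotropic on functions supported in $\{\rho>0\}$, and $A\ess$ is a multiple of $a(X)$. Algorithm~\ref{alg:rsvd} then projects onto $\ell$ independently chosen columns. Equivalently, it forms the Nystr\"om approximation of the kernel $a(x)^*a(x')$ from independent landmarks.

Suppose $A\neq0$ and put $t_i=\sigma_i^2$. For $R>0$, define
\[
D(R)=\min\Big\{\sum_it_ie^{-R_i}:\ R_i\ge0,\ \sum_iR_i\le R\Big\}=\sum_i\min(t_i,\theta),
\]
where $\theta$ solves $\sum_i\log_+(t_i/\theta)=R$. This is the reverse water-filling formula for the distortion of a Gaussian source with variances $t_i$ at a rate of $R/2$ nats~\cite[Chapter 10]{CT}.

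\begin{theorem}\label{thm:columns}
Let $0<\varepsilon<1/3$, let $R=(1-3\varepsilon)\ell$, and let $\theta$ be as above. Sample $\ell$ columns independently from the density
\[
\rho=\sum_i\pi_i|v_i|^2,\qquad\pi_i=(1-\varepsilon)\frac{\log_+(t_i/\theta)}R+\varepsilon\,\frac{t_i}{\|A\|_{HS}^2}.
\]
Then
\[
\E\|A-\hat A\|_{HS}^2\le\frac{2C_\varepsilon}\varepsilon\,D\big((1-3\varepsilon)\ell\big).
\]
Conversely, for the diagonal operator with the same singular values, every sampling density has expected squared error at least $\tilde D(\ell/(1-\varepsilon))$. Here $\tilde D$ is defined by the same minimum as $D$ after deleting $t_1,\dots,t_{\lfloor1/\varepsilon\rfloor}$.
\end{theorem}
\begin{proof}
Almost every column outside $\{\rho>0\}$ is zero, so we may restrict $\mathcal X$ to this set and apply Theorem~\ref{thm:main}. For $\lambda>\theta$,
\[
\Lambda(\lambda)=\frac{\sum_{t_i>\lambda}|v_i(X)|^2}{\rho(X)}\le\frac R{(1-\varepsilon)\log(\lambda/\theta)} .
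\]
Also $\E\Lambda(\lambda)=\#\{i:t_i>\lambda\}$ for all $\lambda>0$, and $(1-\varepsilon)^2\ell/R\ge1+\varepsilon$. By~\eqref{eq:layer}, the expected error is at most
\[
C_\varepsilon\sum_i\int_0^{t_i}\min\big(1,(\theta/\lambda)^{1+\varepsilon}\big)\,\mathrm d\lambda\le C_\varepsilon\Big(1+\frac1\varepsilon\Big)\sum_i\min(t_i,\theta).
\]

For the converse, sampling probabilities $q_i$ give the expected error $\sum_it_i(1-q_i)^\ell$, as in Proposition~\ref{prop:coupon}. Discard the indices with $q_i>\varepsilon$, of which there are at most $\lfloor1/\varepsilon\rfloor$. The others satisfy $(1-q_i)^\ell\ge e^{-\ell q_i/(1-\varepsilon)}$, and their weights $t_i$ dominate the shifted sequence $(t_{i+\lfloor1/\varepsilon\rfloor})$ term by term.
\end{proof}

Suppose, for example, that $t_i\le Lt_{2i}$ for all $i$. Then
\[
\sum_{i\le k}\log(t_i/t_k)\le\log L\sum_{i\le k}\big(1+\log_2(k/i)\big)\le3k\log L,
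\]
so $D(3k\log L)\le kt_k+\sum_{i>k}t_i\le(L+1)\sum_{i>k}t_i$. Taking $\varepsilon=1/4$, we see that $\ell\ge12k\log L$ independent columns achieve the optimal rank-$k$ squared error in expectation, up to a factor depending only on $L$. No assumption on the singular functions is needed, although the density depends on them.

\section{Conclusions}

With independent isotropic samples, the Hilbert--Schmidt error of the randomised SVD is controlled by the spectrum and the distributions of the leverages $\Lambda_k$. This provides an error theory for all the isotropic sketch functionals of Lynch-Davies--Webb~\cite{LDW}, and it accounts for the rate seen in their low-entropy experiment. For power-law spectra and bounded components in the singular basis, dependence between components costs only a constant. For exponentially decaying spectra it can change the exponent from order $\ell$ to order $\sqrt\ell$.

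The result has two limitations. First, the constant $C_\varepsilon$ is too large for numerical prediction, and the theorem does not give relative error close to one. Second, the bound cannot be sharp for every individual distribution. On a diagonal operator, the Rademacher and Walsh sketches have the same leverages, and the bound must cover the worse of the two. It would be interesting to find a further statistic of the sketch that separates them and leads to two-sided estimates for each distribution.

\end{document}
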